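# Minimax Rates and Limits of Adaptation for Longitudinal Varying Coefficient Models with Unequal Smoothness

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how well one coefficient function of a varying coefficient model can be estimated when every coefficient has its own Hölder smoothness. Each of $n$ subjects is observed at $m$ independent random times, whose density is bounded above and below. The covariates are bounded with nondegenerate second moments, and the errors have bounded variance. Neither the design nor the within-subject covariance is assumed to be smooth. Up to constants, the minimax rate is $n^{-1/2}+(nm)^{-1/\Gamma}$, where $\Gamma$ is given by an explicit recursion in the smoothness indices. The rate is attained by least squares after a nested differencing that removes groups of nuisance coefficients at successively coarser scales. We also show that not knowing the smoothness can cost a power of the sample size. For two coefficients, we characterize up to a logarithmic factor the pointwise rates that one estimator can attain over a finite family of smoothness classes. For three or more coefficients, a polynomial loss can occur in integrated risk as well. The results extend to a two-dimensional index, and to higher dimensions when the nuisance smoothness indices are at most one.

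*Key words and phrases:* Adaptation, differencing, minimax lower bounds, repeated measurements, rough design, varying coefficient models.

## 1. Introduction

In a longitudinal study, subject $i$ carries an outcome process $Y_i(t)$ and a covariate process $X_i(t)=(X_{i0}(t),\ldots,X_{iL}(t))'$, $L\ge1$, both recorded at times $t_{i1},\ldots,t_{im}$. The $n$ subjects are independent copies from the model

$$Y(t)=\sum_{l=0}^L X_l(t)\beta_l(t)+\epsilon(t),\qquad t\in\mathcal T=[0,1]^d, \tag{1.1}$$

where $\epsilon$ is a mean zero process independent of $X$. For a time index $d=1$, but we allow spatial and other indices. One covariate, say $X_\iota$, is identically one. We give the label $0$ to the coefficient of interest, which may or may not be the baseline, and call the others nuisance coefficients. Let $s_l$ be the smoothness of $\beta_l$, and put $N=nm$.

Huang, Wu and Zhou (2004) fit (1.1) by splines with a separate number of knots for each coefficient, so that each can receive the smoothing it needs. Their conditions place no smoothness on the time density or on $E[X(t)X'(t)]$. Their theory, however, requires knot numbers of a common order, and it gives every coefficient the rate of the roughest one. This leaves two questions. What is the best rate for an individual coefficient under those conditions? Can a data-driven choice of smoothing parameters attain it?

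Componentwise smoothing has been studied for smooth designs and nuisance coefficients by Fan and Zhang (1999), and for time-invariant covariates by Chiang, Rice and Wu (2001). Klopp and Pensky (2015) and Benhaddou, Chokri and Pinschenat (2026) give minimax bounds for the whole coefficient vector, whose risk is governed by its roughest entries. Cai and Yuan (2011) give the sparse-to-dense rate for a single mean curve.

The closest results concern heterogeneous treatment effects, which correspond to $L=m=1$ with a binary covariate. Gao and Han (2020) difference close pairs of observations and obtain our exponent for that case, up to logarithms, when $s_1\le s_0\le1$. It is also the exponent of Kennedy, Balakrishnan, Robins and Wasserman (2024) at zero propensity smoothness. Hou and Li (2026) and Liu and Neykov (2026) develop that theory further, and Aronow and Lopatto (2026) treat variance estimation under rough designs. None of these problems involves several nuisance coefficients varying on different scales.

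This paper answers the first question for every $L$, every $m$ and all smoothness indices when $d\le2$. For $d\ge3$ we require $s_1,\ldots,s_L\le1$. The natural extension of pair differencing, which eliminates $L$ nuisance coefficients from $L+1$ neighboring observations, is in general not optimal. Take $d=1$, bounded $m$ and $(s_0,s_1,s_2)=(2,1/10,1/4)$. The roughest coefficient has rate $N^{-1/12}$, and close triples give $N^{-2/15}$ for $\beta_0$. The minimax rate is $N^{-8/53}$, and it is attained by differencing two very close pairs against each other. The answer to the second question is negative in general, and for two coefficients we describe which pointwise rates can be attained together.

Several of our tools have precedents. Differencing neighbors is classical (Yatchew (1997)), as is the elimination of unit-specific coefficients in panels (Chamberlain (1992)). Priors that couple the design and the regression function appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Moment matching on small clusters appears in Shen, Gao, Witten and Han (2020). The main new tool is Lemma A.3. It shows that a prior on rough design densities can behave as though it had seen the realized covariates, on several nested scales at once.

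Section 2 defines the estimator and Section 3 gives the minimax rate. Section 4 treats unknown smoothness. All proofs are in the Appendix.

## 2. The Estimation Method

### 2.1. Nested differencing

The *partition of volume $v$* is the partition of $\mathcal T$ into the largest congruent dyadic cubes of volume at most $v$. Its cubes are called cells. These partitions are nested.

Label the nuisance coefficients so that $s_1\le\cdots\le s_L$. Divide $\{1,\ldots,L\}$ into consecutive blocks $J_1,\ldots,J_S$ of sizes $k_1,\ldots,k_S$, and choose volumes $u_1\le\cdots\le u_S$. Form $P=\prod_\sigma(k_\sigma+1)$ disjoint groups of $n'=\lfloor n/P\rfloor$ subjects.

From each group retain a simple random sample of its observations, of independent Poisson size with mean $n'm/2$. If $n'=0$ or a size exceeds $n'm$, set $\hat\beta_0=0$. Otherwise each group supplies a list of *records* $(t,x,y)$.

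At stage $\sigma=1,\ldots,S$, merge the lists in bundles of $k_\sigma+1$, as follows. Consider a cell of the partition of volume $u_\sigma$ in which every list of the bundle has a record. From list $a$ take the record $(t_a,x_a,y_a)$ with the lexicographically first time in that cell. Define cofactors $w_a$ by

$$\sum_aw_a\xi_a=\det\big[(x_{al})_{a,\,l\in J_\sigma}\ \big|\ \xi\big],\qquad \xi\in\mathbb R^{k_\sigma+1}.$$

The merged list receives the record

$$\Big(\text{center of the cell},\ \sum_aw_ax_a,\ \sum_aw_ay_a\Big). \tag{2.1}$$

The coordinates in $J_\sigma$ of the new covariate vector vanish. After stage $S$, one list of records $(t^*,X^*,Y^*)$ remains.

### 2.2. Least squares estimation

Minimize $\sum\{Y^*-X_0^*g(t^*)\}^2$ over the functions $g$ that are polynomials of degree less than $s_0$ on each cell of a partition of volume $v_0$. The estimator $\hat\beta_0$ is the minimizer of least $L_2$ norm, truncated to $[-M,M]$, where $M$ is the bound in Section 3.

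### 2.3. Choice of blocks and partitions

Put $g_0=2+d/s_0$ and $g_l=d/s_l$ for $l\ge1$. Call a nuisance coefficient *rough* if $g_l>g_0$. Let $r$ be the number of rough coefficients, so that $g_1\ge\cdots\ge g_r>g_0$. Define

$$\Gamma_{r+1}=g_0,\qquad \Gamma_l=\min_{1\le k\le r+1-l}\frac{\Gamma_{l+k}+kg_l}{k+1},\quad l=r,\ldots,1, \tag{2.2}$$

and set $\Gamma=\Gamma(s)=\Gamma_1$ and $\delta=N^{-1/\Gamma}$. Note that $g_0<\Gamma_l<g_l$ for $l\le r$.

A block that starts at $l\le r$ is given a size $k$ attaining the minimum in (2.2), and the volume $\delta^{g_l}$. If $r<L$, the remaining nuisance coefficients form a last block with volume $\delta^{g_0}$. Finally, $v_0=\delta^{d/s_0}$.

## 3. Asymptotic Theory

Fix $M>1$ and $s=(s_0,\ldots,s_L)\in(0,\infty)^{L+1}$. Let $\mathcal P(s)$ be the class of models (1.1), with jointly measurable processes, that satisfy the following conditions.

(C1) The $t_{ij}$ are independent of each other and of the processes, with a common density between $1/M$ and $M$.

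(C2) The eigenvalues of $\Sigma(t)=E[X(t)X'(t)]$ are at least $1/M$ for all $t$.

(C3) $|X_l(t)|\le M$ for all $l$ and $t$.

(C4) $E[\epsilon(t)^2]\le M$ for all $t$.

(C5) The derivatives of $\beta_l$ of order less than $s_l$ are bounded by $M$. Those of order $\lceil s_l\rceil-1$ are Hölder continuous with exponent $s_l-\lceil s_l\rceil+1$ and constant $M$.

For $d=1$, (C1)–(C4) are the conditions of Huang et al. (2004). Dependence within a subject is unrestricted. The upper bounds also use the following condition, which is automatic for a time index.

(C6) Either $d\le2$, or $s_l\le1$ for all $l\ge1$.

Define the maximal integrated and pointwise risks by

$$R_{\rm int}(\hat\beta,\mathcal P)=\sup_{\mathcal P}E\|\hat\beta-\beta_0\|_{L_2}^2,\qquad R_{\rm pt}(\hat\beta,\mathcal P)=\sup_{\mathcal P}\sup_tE\{\hat\beta(t)-\beta_0(t)\}^2.$$

Clearly $R_{\rm int}\le R_{\rm pt}$. Let

$$\Delta(s)=n^{-1/2}+(nm)^{-1/\Gamma(s)}.$$

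All results hold for every $m\ge1$ once $n$ exceeds a constant. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $L$, $M$ and the smoothness indices.

**Theorem 1.** (Rate of Convergence) *If* (C6) *holds, the estimator of Section 2 satisfies $R_{\rm pt}(\hat\beta_0,\mathcal P(s))\lesssim\Delta(s)^2$.*

**Theorem 2.** (Optimality) *Every estimator $\hat\beta$ satisfies $R_{\rm int}(\hat\beta,\mathcal P(s))\gtrsim\Delta(s)^2$. Hence, under* (C6)*, both minimax risks are of exact order $\Delta(s)^2$.*

With no rough coefficient $\Gamma=g_0$, and with one $\Gamma=(g_0+g_1)/2$. With two,

$$\Gamma=\min\Big\{\frac{g_0+2g_1}{3},\ \frac{g_0+g_2+2g_1}{4}\Big\}.$$

The two terms correspond to triples and to pairs of pairs. The second is the smaller exactly when $g_2<(g_0+2g_1)/3$.

**Corollary 1.** *Suppose* (C6) *holds. The rate $n^{-1/2}$ is attainable over $\mathcal P(s)$ if and only if $m\gtrsim n^{\Gamma/2-1}$. The single-curve rate $n^{-1/2}+(nm)^{-s_0/(2s_0+d)}$ is attainable if and only if $r=0$ or $m\gtrsim n^{\Gamma/2-1}$.*

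This follows from Theorems 1 and 2, since $\Gamma>g_0$ when $r\ge1$.

**Remark 3.1.** For $d=1$, a coefficient is rough when $s_l<s_0/(2s_0+1)$. For $d\ge3$, even a Lipschitz coefficient can be rough. When $r\ge1$, the first partition has far more cells than there are observations.

**Remark 3.2.** Theorem 2 uses Gaussian errors, with the time density and $\Sigma(t)$ arbitrarily close to $1$ and to the identity. It does use their roughness in $t$, so it makes no claim about smooth designs. For $d\ge3$ without (C6), we do not claim that the bound is sharp.

## 4. Unknown Smoothness

A data-driven procedure must serve several classes at once. In this section the labels of the coefficients are fixed, and the nuisance indices are sorted only to compute $\Gamma$. Write $s\wedge s'$ for the coordinatewise minimum.

**Theorem 3.** (Pointwise Adaptation) *Suppose $s$ and $s'$ satisfy* (C6) *and $s\wedge s'$ has at most one rough coefficient. Then*

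$$\inf_{\hat\beta}R_{\rm pt}\big(\hat\beta,\mathcal P(s)\cup\mathcal P(s')\big)\asymp\Delta(s\wedge s')^2.$$

For example, let $d=L=1$ and let $m$ be bounded. The classes $s=(2,1/4)$ and $s'=(1,1)$ have rates $N^{-4/13}$ and $N^{-1/3}$. Their union has the rate $N^{-2/7}$, which is slower than both. Polynomial penalties for linear functionals in Gaussian models are studied by Cai and Low (2005). Here the penalty arises between ordinary Hölder classes.

With two coefficients, Theorem 3 is the only obstruction, up to a logarithm.

**Corollary 2.** *Let $L=1$, let $\mathcal S$ be a fixed finite set of smoothness vectors satisfying* (C6)*, and let $e(s)=e_{n,m}(s)>0$. If one estimator has $R_{\rm pt}(\hat\beta,\mathcal P(s))\lesssim e(s)^2$ for all $s\in\mathcal S$, then*

$$\max\{e(s),e(s')\}\gtrsim\Delta(s\wedge s'),\qquad s,s'\in\mathcal S. \tag{4.1}$$

*Conversely, if* (4.1) *holds, one estimator has $R_{\rm pt}(\hat\beta,\mathcal P(s))\lesssim e(s)^2\log n$ for all $s\in\mathcal S$.*

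With three coefficients, adaptation can fail in integrated risk even when $s_0$ is known. It is enough not to know which nuisance coefficient is the rough one.

**Theorem 4.** (Integrated Adaptation) *Let $L\ge2$ and $s_0=s_0'$. Suppose the only rough coefficient is $\beta_1$ under $s$ and $\beta_2$ under $s'$, with $d/s_1=d/s_2'=g$. Then every estimator satisfies*

$$R_{\rm int}\big(\hat\beta,\mathcal P(s)\cup\mathcal P(s')\big)\gtrsim N^{-2/\Gamma'},\qquad \Gamma'=\min\Big\{\frac{4+g}{2},\frac{2+2g}{3}\Big\}.$$

If $s_0>d/2$ and $g>2+3d/s_0$, then $\Gamma'>\Gamma(s)=\Gamma(s')$. For bounded $m$, every procedure, including cross-validation, then loses a power of $n$ on one of the two classes. We do not characterize all attainable rates for $L\ge2$.

## Appendix. Proofs

### A.1. Notation and standard facts

Write TV, KL and $H$ for total variation, Kullback–Leibler divergence and Hellinger distance. We use two standard bounds (Tsybakov (2009), Chapter 2), applied to mixtures of models that share the same $\beta_0$.

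* If mixtures with $\beta_0=\theta$ and $\beta_0=\theta'$ have ${\rm TV}\le1/2$, then $R_{\rm pt}\gtrsim\|\theta-\theta'\|_\infty^2$ and $R_{\rm int}\gtrsim\|\theta-\theta'\|_{L_2}^2$.
* Let $\beta_0=\sum_k\omega_k\theta_k$, where $\omega_k\in\{0,1\}$ and the $\theta_k$ have disjoint supports. If ${\rm TV}\le1/2$ whenever a single $\omega_k$ changes, then $R_{\rm int}\gtrsim\sum_k\|\theta_k\|^2_{L_2}$ (Assouad's lemma).

Fix an integer $\kappa\ge s_0+2$. To each cell $c$ of a dyadic partition we attach the tensor product cardinal B-spline of order $\kappa$ supported on the cells $c+\{0,\ldots,\kappa-1\}^d$. Re-expanding a spline on a finer dyadic partition does not increase its largest absolute coefficient. Each B-spline is re-expanded using only B-splines supported inside its own support. A spline of mesh $h$ with coefficients $O(bh^a)$ has Hölder norm $O(b)$ of order $a$, for $a\le s_0$. See de Boor (1978).

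### A.2. Proof of Theorem 1: Rate of convergence

A Poisson size exceeds $n'm$ with probability $O(e^{-cN})$, which is negligible because the estimator is bounded. We may therefore treat the retained times as independent Poisson processes. Let $\mathcal X$ denote these times, listed by group but without subject labels. Then $\mathcal X$ determines which times enter each record.

*One final record.* It combines $P$ observations from $P$ different subjects, with bounded weights $W_a$ that depend only on the covariates. Let $l\in J_\sigma$. The observations belonging to one stage-$\sigma$ record satisfy $\sum W_aX_{al}=0$. They lie in one cell, on which $\beta_l$ varies by $O(\delta)$, by (C6) and the choice of $u_\sigma$. The same conditions show that a final cell has diameter $O(\delta^{\max(1,1/s_0)})$. Hence

$$Y^*=X_0^*\beta_0(t^*)+\epsilon^*+O(\delta),\qquad \epsilon^*=\sum_aW_a\epsilon_a. \tag{A.1}$$

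Given $\mathcal X$, the product $X_0^*\epsilon^*$ has mean zero and bounded variance.

By (2.1), $X_0^*$ is a multilinear form with integer coefficients in the $P$ covariate vectors. This form is not zero. Indeed, a stage can output any vector $x$ supported on the coordinates not yet eliminated, by taking as inputs the unit vectors indexed by $J_\sigma$ together with $x$. Given $\mathcal X$, the $P$ vectors are independent, and the Kronecker product of their second moment matrices has eigenvalues at least $M^{-P}$. Thus

$$E(X_0^{*2}\mid\mathcal X)\ge M^{-P}. \tag{A.2}$$

*The number of records.* Put $\Lambda_0=N$ and $\Lambda_\sigma=\Lambda_{\sigma-1}(\Lambda_{\sigma-1}u_\sigma)^{k_\sigma}$. By (2.2), $\Lambda_{\sigma-1}=\delta^{-\Gamma_l}$ if $J_\sigma$ starts at $l$. Hence $\Lambda_{\sigma-1}u_\sigma\le1$ and $\Lambda_S=\delta^{-g_0}$.

The times in different cells, and in different lists, are independent. By induction, an input list at stage $\sigma$ has a record in a given cell with probability $\asymp\Lambda_{\sigma-1}u_\sigma$. The merged list therefore has one with probability $\asymp(\Lambda_{\sigma-1}u_\sigma)^{k_\sigma+1}=\Lambda_\sigma u_\sigma$.

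Fix a cell $I$ of the partition of volume $v_0$. The number $n_I$ of final records in $I$ satisfies $En_I\asymp\delta^{-2}$ and $En_I^2\lesssim\delta^{-4}$.

*Dependence.* Given $\mathcal X$, the subject labels in each group are those of a random sample without replacement. Two final records therefore share a subject with probability at most $P/n'$. The conditional law of one record does not depend on the labels, and records that share no subject are conditionally independent. So, for functions $\xi$ of single records with bounded conditional second moments,

$${\rm var}\Big(\sum_I\xi\ \Big|\ \mathcal X\Big)\lesssim n_I+n_I^2/n. \tag{A.3}$$

*Least squares.* Let $\phi$ be the vector of monomials of degree less than $s_0$, rescaled to $I$. Put

$$A=\sum_IX_0^{*2}\phi(t^*)\phi(t^*)',\qquad Z=\sum_IX_0^*\epsilon^*\phi(t^*).$$

The cell $I$ contains $\gtrsim\delta^{-2}$ final cells. By (A.2) and a Riemann sum, the eigenvalues of $EA$ are at least $c\delta^{-2}$.

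The matrix $E(A\mid\mathcal X)$ is a sum of independent bounded terms, one for each final cell, and a term vanishes when its cell has no record. Together with (A.3), this shows that the entries of $\delta^2A$ and $\delta^2Z$ have variance $O(\delta^2+1/n)$. Also $EZ=0$.

By Chebyshev's inequality, the eigenvalues of $A$ exceed $c\delta^{-2}/2$ except with probability $O(\delta^2+1/n)$. When they do, (A.1) and Taylor approximation of $\beta_0$ on $I$ give

$$\sup_{t\in I}|\hat\beta_0(t)-\beta_0(t)|\lesssim\delta+\delta^2(|Z|+\delta n_I).$$

Otherwise the error is at most $2M$. Taking second moments completes the proof. ∎

### A.3. A local elimination scheme

Apart from the term $1/n$, it suffices to prove the lower bounds for $N$ independent observations $(t_i,x_i,Y_i)$. In every design below, the law of $x$ given $t$ is constant on dyadic cells. Generate each subject's covariate and error processes independently on the cells of a much finer partition. If that partition is fine enough, then with probability $1-o(1)$ no subject is observed twice in one cell. The longitudinal sample is then within $o(1)$ of the independent sample in total variation.

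Let $V^\circ=\{x\in\{-1,1\}^{L+1}:x_\iota=1\}$. The average of $xx'$ over $V^\circ$ is the identity.

**Lemma A.1.** *There is a set $V_1$ of $2^L$ vectors with $x_\iota=1$, arbitrarily close to $V^\circ$, such that the sets*

$$V_{l+1}=\{x-(x_l/p_l)p:\ x,p\in V_l\}\setminus\{0\}$$

*are well defined, with $x_l\ne0$ for all $x\in V_l$ and $l\le r$. If $L\ge2$, the pairs $(x_1,x_2)$ of any two distinct members of $V_1$ are linearly independent.*

**Proof.** Perturb all coordinates of the points of $V^\circ$ to algebraically independent numbers. By induction, each member of $V_l$ is a linear combination of the perturbed points, with coefficients in the field generated by their coordinates $1,\ldots,l-1$. The coefficients are not all zero, so its $l$th coordinate is not zero. Algebraic independence also gives the last assertion. Now divide each perturbed point by its $\iota$th coordinate. This only rescales the members of each $V_l$. ∎

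For $1\le l\le r$, *level $l$* is the partition of volume $v_l=\delta^{g_l}$, with B-splines $B_{lc}$. Distance at level $l$ is the maximum-norm distance between integer cell indices. Let $K$ be a large constant and put $R_l=\kappa(K+1)^{l-1}$.

Given a design $z=((t_i,x_i))_{i\le N}$ with $x_i\in V_1$, start from $x_i^{(1)}=x_i$. Let $A_l=\{i:x_i^{(l)}\ne0\}$. Link two members of $A_l$ if their level-$l$ distance is at most $R_l$, and call the connected components *clusters*. In a cluster with at most $K$ members, let the *pivot* $p$ be the lexicographically first of the vectors $x_i^{(l)}$, and set

$$x_i^{(l+1)}=x_i^{(l)}-(x_{il}^{(l)}/p_l)\,p. \tag{A.4}$$

For all other $i$ set $x_i^{(l+1)}=0$. Each cluster loses at least one member in passing to $A_{l+1}$. For $l<r$, its survivors all fall in one cluster at the next level.

The *window* of a level-$l$ cell $c$ consists of the cells within distance $(K+1)R_l$ of $c$. Let $G$ be the set of designs for which no level-$l$ window contains more than $K$ members of $A_l$, for any $l\le r$. Let $\alpha_{lc}(z)$ be the multiset of pairs (cell position relative to $c$, vector $x_i^{(l)}$) over the members of $A_l$ in the window.

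On $G$, every cluster has at most $K$ members, and $\alpha_{lc}$ determines the cells and vectors of each cluster that comes within distance $R_l$ of $c$. The members of $A_l$ in the support of $B_{lc}$ belong to a single cluster.

**Lemma A.2.** *Let $K$ be large enough. Uniformly over i.i.d. designs with time density at most $M$, we have $\Pr(G)\to1$ and*

$$E\sum_{i\in A_{r+1}}\varphi(t_i)\lesssim\delta^{-g_0}\int\varphi\qquad\text{for all }\varphi\ge0. \tag{A.5}$$

**Proof.** The case $r=0$ is immediate. Otherwise put $\lambda_0=N$, $\zeta_0=0$ and

$$\zeta_l=\max(\zeta_{l-1},\lambda_{l-1}v_l),\qquad\lambda_l=\lambda_{l-1}\zeta_l.$$

Divide $1,\ldots,r$ into maximal runs on which $\zeta_l$ is constant. Suppose a run starts at $l$, has length $k$, and $\lambda_{l-1}\le\delta^{-\Gamma_l}$. Then $\zeta_l=\lambda_{l-1}v_l\le\delta^{g_l-\Gamma_l}$ and, by (2.2),

$$\lambda_{l+k-1}\le\delta^{-(k+1)\Gamma_l+kg_l}\le\delta^{-\Gamma_{l+k}}.$$

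By induction over the runs, $\lambda_r\le\delta^{-g_0}$ and $\zeta_r\le\delta^c$ for some $c>0$ not depending on $K$.

Associate a tree with each cluster that has survivors. Its children are the clusters of the previous level whose survivors it contains. At level one, its children are single observations. Give an observation *excess* one, and give a cluster the sum of the excesses of its children, minus one. The number of survivors is at most the excess. There are boundedly many tree shapes, and the leaves of a level-$l$ tree lie within $O(v_l^{1/d})$ of one another.

Give a leaf the weight $N$. Give a level-$l$ node with $k$ children the weight $v_l^{k-1}$ times the product of their weights. Choose the sample indices of the leaves, and integrate over one representative time for each child. This shows that the expected number of occurrences of a shape, with a specified leaf in $dt$, is at most a constant times its weight times $dt$.

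A level-$l$ tree with excess $e\ge1$ has weight at most $\lambda_l\zeta_l^{e-1}$. Indeed, the excesses of its $k$ children sum to $e+1$, so by induction its weight is at most

$$v_l^{k-1}\lambda_{l-1}^k\zeta_{l-1}^{e+1-k}\le\lambda_{l-1}\zeta_l^{e}=\lambda_l\zeta_l^{e-1},$$

with the convention $0^0=1$. Taking $l=r$ proves (A.5).

Now suppose a level-$l$ window contains $K+1$ members of $A_l$. Joining their trees under a new root produces one of boundedly many shapes with excess at least $K$. Hence $\Pr(G^c)\lesssim N\delta^{c(K-1)}$, which tends to zero for large $K$. ∎

### A.4. Priors that respond to the design

Design densities are taken with respect to Lebesgue measure times the uniform law on $V_1$.

**Lemma A.3.** *Let $\eta>0$. There are positive constants $\varepsilon_1,\ldots,\varepsilon_r$, depending only on $\eta,d,K,\kappa$ and the cardinalities of $V_1,\ldots,V_r$, and a probability law $\mathbb W$ on $G$, with the following property.*

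*Let $\pi$ be a probability law for a vector $\gamma$. Let $\rho_{lc}(\alpha,\gamma)$ be measurable functions with $|\log\rho_{lc}|\le\varepsilon_l$, such that*

$$\rho(z,\gamma)=\prod_{l,c}\rho_{lc}(\alpha_{lc}(z),\gamma)$$

*integrates to one under $\pi$ for each $z\in G$. Then there is a prior on pairs $(\gamma,f)$ such that:*

(i) *$f$ is a design density with $|\log f|\le2\eta$, constant in $t$ on level-one cells;*

(ii) *if $z$ is an i.i.d. sample from $f$, the law of $(z,\gamma)$ given $z\in G$ is $\mathbb W(dz)\rho(z,\gamma)\pi(d\gamma)$.*

**Proof.** *One window.* Consider a finite alphabet and a tolerance $\eta'>0$. Let $Q$ be the set of functions from the alphabet to a fixed set of $K+1$ numbers in $[e^{-\eta'},e^{\eta'}]$. For $\mu\in\mathbb R^Q$ and multisets $\alpha$ of at most $K$ letters, put

$$(T\mu)(\alpha)=\sum_{q\in Q}\mu(q)\prod_{a\in\alpha}q(a).$$

Monomials of degree at most $K$ are linearly independent on the grid $Q$, so $T$ is onto. Let $F=T\mathbf 1>0$, and fix a right inverse of $T$. It follows that there is $\varepsilon>0$ such that, whenever $|\log\psi|\le2\varepsilon$, we have $F\psi=T\mu$ for a positive $\mu$ that is an affine function of $\psi$.

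*All levels.* Set $\eta_1=\eta$. Given $\eta_l$, apply the preceding paragraph to the level-$l$ alphabet, with $\eta'$ equal to $\eta_l$ divided by the number of cells in a full window. This gives $F_l$ and $\varepsilon_l$. Put $\eta_{l+1}=\varepsilon_l/K$.

Call a function of $z$ an *$l$-product* if it has the form $\prod_{i\in A_l}q(t_i,x_i^{(l)})$, where $|\log q|\le\eta_l$ and $q$ is constant in $t$ on level-$l$ cells. The only $(r+1)$-product is the constant one.

On $G$, an $(l+1)$-product factors over the level-$l$ cells $c$. The factor for $c$ is a function of $\alpha_{lc}$, and its logarithm is at most $K\eta_{l+1}=\varepsilon_l$ in absolute value. Multiply this factor by $F_l\rho_{lc}$, write the result as $T\mu$, and expand the product over $c$. Each member of $A_l$ receives one factor from each window that contains it. Thus an $(l+1)$-product times $\prod_cF_l(\alpha_{lc})\rho_{lc}$ is a positive combination of $l$-products.

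Applying this for $l=r,\ldots,1$ gives

$$w(z)\rho(z,\gamma)=\sum_q\mu_\gamma(q)\prod_{i=1}^Nq(t_i,x_i),\qquad z\in G, \tag{A.6}$$

where $w=\prod_{l,c}F_l(\alpha_{lc})$ does not depend on $\rho$. The sum is over a fixed finite set, and the weights $\mu_\gamma(q)\ge0$ are bounded and measurable in $\gamma$.

*Normalization.* Give $(\gamma,q)$ the prior proportional to $(\int q)^N\mu_\gamma(q)\pi(d\gamma)$, and set $f=q/\int q$. The factor $(\int q)^N$ cancels the normalization of the likelihood. So on $G$ the joint density of $(z,\gamma)$ is proportional to (A.6). Take $\mathbb W$ proportional to $w$. ∎

Fix $\eta$ small, and $V_1$ close enough to $V^\circ$, so that these designs satisfy (C1)–(C3). By Lemma A.2, conditioning on $G$ changes each joint law by $o(1)$ in total variation. Taking $\rho\equiv1$ shows that $\mathbb W$ is at most twice a mixture of i.i.d. designs. Thus (A.5) also holds under $\mathbb W$.

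### A.5. Moment matching

Let $U$ be uniform on $[-1,1]$, let $\mathcal L_k$ be the orthonormal polynomials for its law, and fix an integer $D\ge g_1$. Put

$$\varrho(y;\tau,u)=\sum_{k=0}^D\mathcal L_k(y)\,E\mathcal L_k(\tau U+u),\qquad |y|\le1.$$

As $(\tau,u)\to(1,0)$, this tends to one uniformly. For $(\tau,u)$ near $(1,0)$ it is therefore a density with respect to the law of $U$. Its first $D$ moments are those of $\tau U+u$.

**Lemma A.4.** *Let $Y$ given $y$ be $N(\mu+yw,I)$, with $|w|=O(\delta)$. Replacing the law $\varrho(\cdot;\tau,u)$ of $y$ by that of $\tau U+u$ changes the law of $Y$ by $O(\delta^{D+1})$ in total variation.*

**Proof.** Expand the Gaussian density in $y$ to order $D$. The polynomial part has the same expectation under both laws. The $(D+1)$th derivative has $L_1$ norm $O(|w|^{D+1})$, and $y$ is bounded. ∎

### A.6. Proof of Theorem 2: Optimality

For the term $1/n$, let $X$ be constant in time and uniform on $V^\circ$, and let $\epsilon$ be constant in time and standard normal. Set the nuisance coefficients to zero. The models $\beta_0\equiv0$ and $\beta_0\equiv n^{-1/2}/2$ have ${\rm KL}\le1/8$, which gives the bound.

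For the term $\delta^2$, use independent standard normal errors.

*The prior.* Let $\Omega\subset\mathcal T$ be a cube. In this proof $\Omega=\mathcal T$. Let $\beta_0=\theta$ be a combination of B-splines supported in $\Omega$, on the partition of volume $v_0$, with coefficients bounded by $b_0\delta$. Set $\beta_l=0$ for $l>r$ and

$$\beta_l=b_l\delta\sum_c\gamma_{lc}B_{lc},\qquad |\gamma_{lc}|\le1,\quad 1\le l\le r,$$

where the sum is over the B-splines supported in $\Omega$. Condition (C5) holds if the constants $b_l$ are small.

Let $\boldsymbol\beta^{(l)}$ be the coefficient vector with $\beta_1,\ldots,\beta_{l-1}$ replaced by zero. Re-expand $\boldsymbol\beta^{(l+1)}=\sum_c\mathbf a_{lc}B_{lc}$ at level $l$. If the support of $B_{lc}$ contains a member of $A_l$, let $p$ be the pivot of its cluster and put

$$u_{lc}=-\frac{p'\mathbf a_{lc}}{p_lb_l\delta}.$$

Otherwise put $u_{lc}=0$. Then $u_{lc}$ depends only on $\alpha_{lc}$, on $\theta$, and on the coefficients at levels above $l$.

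Choose $b_1,b_2,\ldots,b_r,b_0$ in this order, each small relative to the preceding one. Since the sets $V_l$ are finite, we can arrange that $|u_{lc}|\le1$ and that $\rho_{lc}=\varrho(\gamma_{lc};1,u_{lc})$ satisfies $|\log\rho_{lc}|\le\varepsilon_l$. Set $\rho_{lc}=1$ for cells that carry no coefficient, and let $\pi$ be uniform. Integrating in the order $l=1,\ldots,r$ shows that $\rho(z,\cdot)$ is a density.

Lemma A.3 now gives a mixture $\mathbb P_\theta$ of admissible models with $\beta_0=\theta$. Up to $o(1)$ in total variation, it draws $z$ from $\mathbb W$ and then draws the coefficients level by level, from $r$ down to $1$. Within a level they are conditionally independent, with densities $\rho_{lc}$.

*Exact shifts.* Let $\mathbb Q_\theta$ be the law of the data when instead $\gamma_{lc}=U_{lc}+u_{lc}$, with independent uniform variables $U_{lc}$. Write $\beta_l^\circ=b_l\delta\sum_cU_{lc}B_{lc}$.

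For $i\in A_l$, all B-splines that are nonzero at $t_i$ use the same pivot $p$. So $\beta_l(t_i)=\beta_l^\circ(t_i)-p'\boldsymbol\beta^{(l+1)}(t_i)/p_l$. By (A.4),

$$x_i^{(l)\prime}\boldsymbol\beta^{(l)}(t_i)=x_{il}^{(l)}\beta_l^\circ(t_i)+x_i^{(l+1)\prime}\boldsymbol\beta^{(l+1)}(t_i). \tag{A.7}$$

This identity is trivial for $i\notin A_l$. Hence, under $\mathbb Q_\theta$,

$$Y_i=\sum_{l=1}^rx_{il}^{(l)}\beta_l^\circ(t_i)+x_{i0}^{(r+1)}\theta(t_i)+\epsilon_i. \tag{A.8}$$

To compare $\mathbb P_\theta$ with $\mathbb Q_\theta$, fix $z\in G$ and switch to exact shifts one coefficient at a time, starting at level one. Suppose the levels below $l$ have been switched. Condition on their uniform variables, on the levels above $l$, and on the other coefficients at level $l$. By (A.7), $\gamma_{lc}$ then enters the means of at most $K$ observations, linearly and with slopes $O(\delta)$. Lemma A.4 applies. There are $O(\delta^{-g_1})$ coefficients, so ${\rm TV}(\mathbb P_\theta,\mathbb Q_\theta)\to0$ uniformly in $\theta$.

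*Conclusion.* The law of $(z,U)$ does not depend on $\theta$. By (A.8) and (A.5),

$${\rm KL}(\mathbb Q_\theta,\mathbb Q_{\theta'})\lesssim E\sum_{i\in A_{r+1}}(\theta-\theta')^2(t_i)\lesssim\delta^{-g_0}\|\theta-\theta'\|_{L_2}^2.$$

Take $\asymp1/v_0$ B-splines with disjoint supports, and give each the coefficient $0$ or $b_0\delta$. Changing one coefficient gives ${\rm KL}\lesssim b_0^2\delta^{2-g_0}v_0=b_0^2$. For small $b_0$, Pinsker's inequality and Assouad's lemma give $R_{\rm int}\gtrsim\delta^2$. When $r=0$ there are no levels, and the same argument applies with the uniform design. ∎

### A.7. Proof of Theorem 3: Pointwise adaptation

Both classes lie in $\mathcal P(s\wedge s')$ after enlarging $M$, so Theorem 1 gives the upper bound.

For the lower bound, assume $s_0'\le s_0$. If $s\wedge s'$ has no rough coefficient, or takes its rough index from $s'$, then $\Gamma(s')=\Gamma(s\wedge s')$ and Theorem 2 applies. In the remaining case, label the rough coefficient $1$, so that $s_1<s_1'$. Theorem 2 supplies the term $1/n$.

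Use the construction of Section A.6 for $s\wedge s'$. Since $r=1$, we may take $V_1=V^\circ$. Let $\theta$ be $b_0\delta$ times a single B-spline, and let $\Omega$ be its support.

For the first mixture, subtract $x_{i0}\theta(t_i)$ from the responses under $\mathbb P_\theta$. This gives a mixture over $\mathcal P(s)$ with $\beta_0=0$. By (A.8), up to $o(1)$ in total variation,

$$Y_i=x_{i1}\beta_1^\circ(t_i)+(x_{i0}^{(2)}-x_{i0})\theta(t_i)+\epsilon_i.$$

For the second mixture, use the design prior with $\rho\equiv1$. Set $\beta_0=-\theta$ and all nuisance coefficients to zero. Add to each normal error an independent copy of $\beta_1^\circ(t_i)$. The errors remain centered and independent of the covariates, so this is a mixture over $\mathcal P(s')$.

Up to $o(1)$, both mixtures have the design law $\mathbb W$, and their clusters are independent given the design. Clusters that do not meet $\Omega$ have the same law under both. So do singletons, since then $x_i^{(2)}=0$, $|x_{i1}|=1$ and $\beta_1^\circ$ is symmetric.

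On any other cluster, both laws are normal location mixtures with means $O(b_1\delta)$, so $H^2\lesssim b_1^2\delta^2$. The expected number of such clusters is $O(N^2v_1v_0)=O(\delta^{-2})$, because $2\Gamma=g_0+g_1$. By subadditivity, the total squared Hellinger distance is $O(b_1^2)$. For small $b_1$ we get ${\rm TV}\le1/2$, while $\|\theta\|_\infty\asymp\delta$. ∎

### A.8. Proof of Corollary 2

Necessity follows from Theorem 3. For sufficiency we use the method of Lepski (1990).

Order $\mathcal S$ so that $e(s^1)\le\cdots\le e(s^q)$, and let $\tilde s^k=s^1\wedge\cdots\wedge s^k$. There are only two coordinates, so $\tilde s^k$ is the minimum of two of these vectors. By (4.1), $\Delta(\tilde s^k)\lesssim e(s^k)$.

Split the subjects into $\lceil C\log n\rceil$ equal groups, discarding any remainder. In each group compute the estimator for $\tilde s^k$, and take the median at $t$. Let $I_k$ be the interval centered at this median with half-length $C'e(s^k)\sqrt{\log n}$. By Theorem 1 and the inequalities of Chebyshev and Hoeffding, $I_k$ contains $\beta_0(t)$ with probability at least $1-1/n$ under $\mathcal P(s^j)$, for every $j\le k$.

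Take the least $k$ for which $I_k\cap\cdots\cap I_q$ is nonempty, and report its midpoint, truncated to $[-M,M]$. Under $\mathcal P(s^j)$, both this midpoint and $\beta_0(t)$ lie in $I_j$ with probability at least $1-q/n$. Since $e(s^j)^2\gtrsim1/n$, the result follows. ∎

### A.9. Proof of Theorem 4: Integrated adaptation

Put $\delta=N^{-1/\Gamma'}$ and use a single level, of volume $v=\delta^g$, with $D\ge g$. Since $g>2$, we have $\Gamma'<g$. Hence $\Pr(G^c)\lesssim N(Nv)^K\to0$ for large $K$.

Let $\theta=\sum_c\theta_cB_{1c}$ be $b_0\delta$ times one fixed dyadic B-spline supported in $\mathcal T$. Take $V_1$ from Lemma A.1. For each cluster with at most two members, choose bounded numbers $a,a'$, depending only on its covariate vectors, such that

$$ax_{i1}=a'x_{i2}+x_{i0}$$

for its members. Put $\tau=|x_{i1}/x_{i2}|$ for a singleton and $\tau=1$ for a pair. Attach $(a,a',\tau)$ to every B-spline whose support meets the cluster. Attach $(0,0,1)$ to all other B-splines.

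Define two mixtures, in which all coefficient functions not mentioned are zero.

* Over $\mathcal P(s)$, let $\beta_1=b_1\delta\sum\gamma_cB_{1c}$, with $\rho_{1c}=\varrho\big(\gamma_c;1,a\theta_c/(b_1\delta)\big)$.
* Over $\mathcal P(s')$, let $\beta_0=\theta$ and $\beta_2=b_1\delta\sum\gamma_cB_{1c}$, with $\rho_{1c}=\varrho\big(\gamma_c;\tau,a'\theta_c/(b_1\delta)\big)$.

The constant $\varepsilon_1$ depends on $V_1$ only through its cardinality. So Lemma A.3 applies if we first take $V_1$ close to $V^\circ$, which makes $\tau$ close to one, and then take $b_0/b_1$ small.

By Lemma A.4, up to $o(1)$ in total variation both mixtures have the design law $\mathbb W$, and the conditional means of the responses are respectively

$$x_{i1}\beta_1^\circ(t_i)+ax_{i1}\theta(t_i)\qquad\text{and}\qquad\tau x_{i2}\beta_1^\circ(t_i)+(a'x_{i2}+x_{i0})\theta(t_i).$$

Given the design, clusters are independent, and singletons have identical laws.

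For a pair, both laws are mixtures of $N(\mu+\xi,I)$ with the same $\mu$, where $E\xi=0$ and $|\xi|\lesssim b_1\delta$. The chi-square divergence of such a mixture from $N(\mu,I)$ is $E\exp(\xi'\tilde\xi)-1\lesssim b_1^4\delta^4$, where $\tilde\xi$ is an independent copy of $\xi$. So a pair contributes $O(b_1^4\delta^4)$ to $H^2$. A larger cluster contributes $O(b_1^2\delta^2)$.

The expected numbers of pairs and of larger clusters are $O(N^2v)$ and $O(N^3v^2)$. By the definition of $\Gamma'$,

$$H^2\lesssim b_1^2\big(N^2v\delta^4+N^3v^2\delta^2\big)\lesssim b_1^2.$$

For small $b_1$ we get ${\rm TV}\le1/2$, while $\|\theta\|_{L_2}\asymp\delta$. ∎
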